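\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Stochastic Fair Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness penalties are hard to optimize with small minibatches, because they are not averages over data points. The FERMI algorithm of \citet{lowy22} overcomes this obstacle, and their main theorem says that it reaches an $\epsilon$-stationary point in $\mathcal{O}(\epsilon^{-5})$ stochastic gradient evaluations, whatever the batch size. Their proof appeals to a general theorem on stochastic gradient descent ascent. We give \emph{a short, self-contained proof that uses no result from min-max optimization}. It has two ingredients. First, the ascent step of FERMI is a running average, so the projection in the algorithm never acts. Second, if $F$ is the min-max objective and $\Phi=\max_W F$, then the drift of $2\Phi-F$ is a difference of squares, and one telescoping sum gives the theorem. We recover the precise form of the theorem, including its dependence on the condition number, and the rate at batch size one improves to $\mathcal{O}(\epsilon^{-4})$. For softmax models with Lipschitz logits, the same proof needs no lower bound on the predicted class probabilities.
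\end{abstract}

\section{Introduction}

A classifier that is trained for accuracy alone may treat demographic groups very differently. A common remedy is to penalize statistical dependence between its prediction and a sensitive attribute; exact independence is called \emph{demographic parity} \citep{dwork12}. Such a penalty is nonlinear in the data distribution, so evaluating it on a minibatch gives biased gradients. \citet{lowy22} removed the bias by writing their penalty as a maximum over an auxiliary matrix $W$ and running projected stochastic gradient descent ascent (SGDA). They proved that the resulting algorithm, FERMI, converges for every batch size (their Theorem~1, made precise in their Theorem~3). The purpose of this paper is to prove that theorem more simply.

\medskip\noindent\textbf{Measuring fairness violation.}
The penalty is the exponential R\'enyi mutual information (ERMI), that is, the $\chi^2$-divergence between a joint distribution and the product of its marginals; see also \citet{mary19}. In correspondence analysis this quantity is classically viewed as a between-class variance \citep{greenacre84}, and we adopt that view. The optimal columns of $W$ are then class centroids, as \citet{baharlouei20} noticed for a binary attribute in fair clustering. The ascent step becomes a soft version of the centroid update in online $k$-means \citep{macqueen67}.

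\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
Analysis & Updates & Covers projection & Curvature assumed & Cost at batch size one\\
\midrule
\textbf{This work} & simultaneous & yes & at the iterates & $\kappa^3\epsilon^{-4}$\\
\citet{ha26} & simultaneous & no & everywhere & $\kappa^4\epsilon^{-4}$\\
\citet{yang22} & alternating & no & everywhere & $\kappa^4\epsilon^{-4}$\\
\citet{chen21}$^*$ & alternating & no & everywhere & $\kappa^3\epsilon^{-4}$\\
\citet{lin20} & simultaneous & yes & everywhere & $\kappa^3\epsilon^{-5}$\\
\bottomrule
\end{tabular}
\caption{\small Analyses of SGDA, with $\kappa$ the condition number. ``Curvature'' means strong concavity or a Polyak--\L{}ojasiewicz inequality in the ascent variable. The first row concerns FERMI only; the others concern general min-max problems. $^*$Also assumes a Lipschitz Hessian.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Related work \& contributions.}
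\citet{lowy22} estimate smoothness and variance constants and then invoke \citet[Theorem~4.5]{lin20}. The proof of that theorem shows that the maximizer is Lipschitz, deduces from Danskin's theorem that $\Phi$ is smooth, derives a recursion for the distance from the ascent iterate to the moving maximizer, unrolls it, and inserts the result into an inexact descent inequality. The same $\mathcal{O}(\epsilon^{-5})$ rate is given for the $\chi^2$ penalty in the later work of \citet{baharlouei24}.

The simplest analyses of SGDA that we know, and the closest to ours, use a potential $\rho\Phi+(\Phi-F)$. This idea is due to \citet{yang20,yang22}. \citet{cho23} take $\rho=4$ and remark that any $\rho>1$ would do. The exponent $\epsilon^{-4}$ at batch size one is also known for unconstrained SGDA \citep{chen21,yang22,ha26}. These results do not contain the FERMI theorem (Table~\ref{tab}). They have no projection step, and they assume global smoothness and global curvature, from which one gets the smoothness of $\Phi$ as in \citet{nouiehed19}. For FERMI, $\nabla_\theta F$ grows quadratically in $W$, and curvature is assumed only at the iterates. Moreover, the bounds of \citet{yang22} and \citet{ha26} carry $\kappa^4$ where the FERMI theorem has $\kappa^3$.

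We contribute the following.
\begin{enumerate}
\item We show that the ascent step takes convex combinations of bounded vectors (Lemma~\ref{lem:avg}). This disposes of the projection, and all constants can then be read off from the gradient formula. It also explains why \citet{lowy22} could omit the projection in their experiments.
\item We use the potential at the endpoint $\rho=1$, where the first-order cross term cancels exactly. The proof (Theorem~\ref{thm:precise}) compares two consecutive iterates and sums. It needs no tracking recursion, no Lipschitz bound on the maximizer, no Danskin theorem and no global smoothness of $\Phi$.
\item As by-products, the complexity that \citet{lowy22} obtain with large batches holds for all smaller batches, and their hypothesis on the iterates can be dropped for softmax models (Proposition~\ref{prop:softmax}).
\end{enumerate}

\section{Fair Risk Minimization through Running Averages}

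Let $z=(x,s,y)$ be a uniformly random point of a fixed data set, with features $x$, sensitive attribute $s\in[k]$ and label $y$, and write $\E_z$ for the average over $z$. A model with parameter $\theta\in\R^d$ predicts class $j\in[m]$ with probability $\FF_j(\theta,x)$, where $\FF_j\ge0$ and $\sum_j\FF_j=1$. Put
\[
\pi_r=\mathbb{P}(s=r)>0,\qquad p_j(\theta)=\E_z\FF_j(\theta,x),\qquad p_{jr}(\theta)=\E_z\big[\FF_j(\theta,x)\mathbf{1}\{s=r\}\big].
\]
Norms are Euclidean (Frobenius for matrices) unless we say otherwise.

\begin{definition}[ERMI and the FERMI objective]
For a loss $\ell$ and a weight $\lambda>0$, let
\[
D_R(\theta)=\sum_{j:\,p_j(\theta)>0}\ \sum_{r\in[k]}\frac{p_{jr}(\theta)^2}{p_j(\theta)\pi_r}-1,
\qquad
\Phi(\theta)=\E_z\,\ell(x,y;\theta)+\lambda D_R(\theta).
\]
A random point $\theta$ is \emph{$\epsilon$-stationary} if $\E\|\nabla\Phi(\theta)\|\le\epsilon$.
\end{definition}

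\subsection{A Short Convergence Proof for Fair Empirical Risk Minimization}

Encode the sensitive attribute as $a=e_s/\sqrt{\pi_s}\in\R^k$, where $e_s$ is a standard basis vector. For $W\in\R^{k\times m}$ with columns $w_1,\dots,w_m$, define
\begin{equation}\label{eq:f}
f(\theta,W;z)=\ell(x,y;\theta)+\lambda\Big(k-1-\sum_{j}\FF_j(\theta,x)\|w_j-a\|^2\Big),
\qquad F=\E_z f.
\end{equation}
When the traces in the summand $\ell+\lambda\widehat\psi_i$ of \citet{lowy22} are written out, that summand reads $\ell+\lambda\sum_j\FF_j\,(2\ip{w_j}{a}-\|w_j\|^2)-\lambda$. It differs from $f$ by $\lambda(\|a\|^2-k)$, which does not depend on $(\theta,W)$. The gradients therefore agree, and Algorithm~\ref{alg} is exactly their algorithm.

Let $W^*(\theta)$ be the matrix whose columns are the centroids $w_j^*(\theta)=\E_z[\FF_j(\theta,x)a]/p_j(\theta)$, with $w_j^*(\theta)=0$ if $p_j(\theta)=0$. The next identity is the min-max formulation of \citet{lowy22} with the square completed.

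\begin{proposition}\label{prop:gap}
For all $\theta$ and $W$,
\[
\Phi(\theta)-F(\theta,W)=\lambda\sum_j p_j(\theta)\,\|w_j-w_j^*(\theta)\|^2 .
\]
\end{proposition}

\begin{algorithm}[h]
\caption{FERMI \citep{lowy22}}\label{alg}
\begin{algorithmic}[1]
\State Start from $\theta^0\in\R^d$ and $W^0=0$. Let $\Pi$ be the projection onto $\{W:\|W\|\le D\}$.
\For{$t=0,\dots,T$}
\State Sample a uniformly random minibatch $B_t$, independently of the past.
\State $\theta^{t+1}=\theta^t-\frac{\eta_\theta}{|B_t|}\sum_{z\in B_t}\nabla_\theta f(\theta^t,W^t;z)$
\State $W^{t+1}=\Pi\big(W^t+\frac{\eta_w}{|B_t|}\sum_{z\in B_t}\nabla_W f(\theta^t,W^t;z)\big)$
\EndFor
\State Output $\theta^{\hat t}$, where $\hat t$ is uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal statement]\label{thm:main}
Suppose that $\ell$ and $\FF$ are Lipschitz in $\theta$ with Lipschitz gradients, that $\Phi$ is bounded below, and that $p_j(\theta^t)\ge\pmin>0$ for every class and every iterate. Then for any batch sizes there are step sizes with which Algorithm~\ref{alg} outputs an $\epsilon$-stationary point after $\mathcal{O}(\epsilon^{-4})$ minibatch gradient evaluations.
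\end{theorem}

Appendix~\ref{app} contains the precise statement (Theorem~\ref{thm:precise}) and its complete proof. The central computation is as follows. At the current iterate, write
\[
u=\nabla\Phi,\qquad g=\nabla_\theta F,\qquad h=\nabla_W F .
\]
Since the projection never acts, the expected step is $(-\eta_\theta g,\ \eta_w h)$. The gradient of $V=2\Phi-F$ is $(2u-g,\ -h)$. The inner product of these two vectors is
\begin{equation}\label{eq:key}
-\eta_\theta\ip{2u-g}{g}-\eta_w\|h\|^2
=-\eta_\theta\|u\|^2+\eta_\theta\|g-u\|^2-\eta_w\|h\|^2 .
\end{equation}
Proposition~\ref{prop:gap} will give $\|g-u\|\le\kappa\|h\|$, so \eqref{eq:key} is at most $-\eta_\theta\|u\|^2$ once $\eta_w\ge\kappa^2\eta_\theta$. This holds whether or not $W$ is close to $W^*(\theta)$, which is why there is nothing to track. It remains to bound the second-order remainder and to sum over $t$, as for ordinary stochastic gradient descent \citep{ghadimi13}.

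\begin{remark}
The hypothesis $p_j(\theta^t)\ge\pmin$ concerns the random trajectory and is hard to check in advance. Proposition~\ref{prop:softmax} shows that it is unnecessary when each $\log\FF_j$ is Lipschitz in $\theta$. This covers a softmax of Lipschitz logits, and in particular logistic regression on any finite data set.
\end{remark}

\subsection{Asymptotic Convergence for the Population-level Objective}

Now let $\E_z$ denote expectation under a distribution $\mathcal{D}$, so that $\pi$, $p_j$ and $\Phi$ are population quantities. The \emph{ideal run} is Algorithm~\ref{alg} with fresh samples from $\mathcal{D}$ and the true $\pi$. The \emph{one-pass run} receives $n$ independent samples, uses their empirical frequencies in place of $\pi$ to form $a$, and never draws a sample twice.

\begin{theorem}\label{thm:pop}
Suppose that the ideal run satisfies the hypotheses of Theorem~\ref{thm:main}, and fix $\epsilon>0$ and the batch sizes. There are step sizes and $T=\mathcal{O}(\epsilon^{-4})$ such that, for all sufficiently large $n$, the one-pass run outputs an $\epsilon$-stationary point of the population objective.
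\end{theorem}

This corresponds to Theorem~2 of \citet{lowy22}, and the limiting argument that deduces it from the main theorem is theirs (Appendix~\ref{app:pop}). Their statement does not list a lower bound on the class probabilities, but their proof uses one through strong concavity, so we include it.

\section{Discussion and Concluding Remarks}

The identity \eqref{eq:key} holds for any smooth min-max problem. What is special to FERMI is the least-squares form \eqref{eq:f}. It keeps the iterates $W^t$ bounded, and it makes $\Phi-F$ an explicit quadratic. It also accounts for the power $\kappa^3$. With $\mu=2\lambda\pmin$ and with $\sigma^2$ the variance bound of \citet{lowy22}, the ascent gradient has second moment at most $\pmin\sigma^2$, and the curvature in $W$ is at most $2\lambda$. Their product is $\mu\sigma^2$, where a general analysis would have $\kappa\mu\sigma^2$. Some use of structure is needed here, since \citet{ha26} shows that SGDA requires $\kappa^4$ under a Polyak--\L{}ojasiewicz inequality alone.

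\section*{Broader Impact and Limitations}

This paper analyzes an existing algorithm and reports no experiments. Like the theorems it reproves, it is written for demographic parity and guarantees stationarity, which does not by itself certify that a model is fair. Theorem~\ref{thm:pop} gives no explicit sample size.

\appendix

\section{Precise Statement and Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:pop}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Since $\E_z\|a\|^2=k$, $\sum_j\FF_j=1$ and $\E_z[\FF_j a]=p_jw_j^*$,
\[
\E_z\sum_j\FF_j\|w_j-a\|^2
=k+\sum_jp_j\big(\|w_j\|^2-2\ip{w_j}{w_j^*}\big)
=k+\sum_jp_j\|w_j-w_j^*\|^2-\sum_jp_j\|w_j^*\|^2 .
\]
When $p_j>0$, the $r$-th entry of $w_j^*$ is $p_{jr}/(p_j\sqrt{\pi_r})$. So the last sum is $D_R+1$. Substitute into \eqref{eq:f}.
\end{proof}

The following hypotheses are those of \citet{lowy22}.

\begin{assumption}\label{ass}
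\begin{enumerate}
\item[(i)] Each $\ell(x,y;\cdot)$ is $G$-Lipschitz and has a $\beta_\ell$-Lipschitz gradient.
\item[(ii)] Each $\FF(\cdot,x):\R^d\to\R^m$ is $L$-Lipschitz, and its coordinates have $b$-Lipschitz gradients.
\item[(iii)] $p_j(\theta^t)\ge\pmin>0$ for every $j$ and every iterate $\theta^t$.
\item[(iv)] $\min_r\pi_r>0$, and $\Delta=\Phi(\theta^0)-\inf\Phi$ is finite.
\end{enumerate}
\end{assumption}

Set $R=(\min_r\pi_r)^{-1/2}$, $D=2R/\pmin$ and $\mu=2\lambda\pmin$. Let $\beta$ and $\sigma$ be any numbers such that
\begin{equation}\label{eq:const}
\beta\ge\max\{2\lambda,\ 4\lambda RL,\ \beta_\ell+4\lambda R^2mb\},
\qquad
\sigma\ge\max\{G+4\lambda R^2L\sqrt m,\ 4\lambda R/\sqrt{\pmin}\},
\end{equation}
and let $\kappa=\beta/\mu$. Since $\pmin\le1/m$, we have $\mu\le2\lambda\le\beta$ and $\kappa\ge1$.

\begin{theorem}[Precise statement of Theorem~\ref{thm:main}]\label{thm:precise}
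Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with batch sizes $|B_t|\ge B\ge1$ and step sizes $0<\eta_w\le1/(4\beta)$ and $\eta_\theta=\eta_w/(3\kappa^2)$. Then for every $T\ge1$,
\begin{equation}\label{eq:rate}
\E\|\nabla\Phi(\theta^{\hat t})\|^2\le\frac{6\kappa^2(\Delta+\lambda R^2)}{\eta_wT}+\frac{16\kappa\beta\eta_w\sigma^2}{B}.
\end{equation}
In particular, let $M=\max\{1,8\kappa\sigma^2/(B\epsilon^2)\}$ and $\eta_w=1/(4\beta M)$. The output is $\epsilon$-stationary whenever
\begin{equation}\label{eq:T}
T\ge48\,\frac{\kappa^2\beta\Delta+\kappa\beta^2D^2}{\epsilon^2}\,M .
\end{equation}
\end{theorem}

\begin{remark}
With batches of size $B=\Theta(\max\{1,\kappa\sigma^2\epsilon^{-2}\})$ we get $M=\Theta(1)$, $\eta_w=\Theta(1/\beta)$ and $\eta_\theta=\Theta(1/(\kappa^2\beta))$. These step sizes and the iteration count \eqref{eq:T} are those of \citet[Theorem~3]{lowy22}, as is the total of
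\[
\mathcal{O}\Big(\frac{\kappa^2\beta\Delta+\kappa\beta^2D^2}{\epsilon^2}\max\{1,\kappa\sigma^2\epsilon^{-2}\}\Big)
\]
sample gradients. By \eqref{eq:T}, the same total suffices for every smaller $B$. Appendix~\ref{app:const} compares \eqref{eq:const} with their formulas for $\beta$ and $\sigma$.
\end{remark}

We use two textbook facts. A function with a $\beta$-Lipschitz gradient differs from its linearization by at most $\frac\beta2\|\delta\|^2$ at displacement $\delta$. The mean $\bar v$ of a vector $v(z)$ over a uniform minibatch of size at least $B$, drawn with or without replacement, is unbiased and satisfies $\E\|\bar v\|^2\le\|\E_zv\|^2+\E_z\|v\|^2/B$.

The two lemmas below come directly from the gradients of \eqref{eq:f}:
\begin{equation}\label{eq:grad}
\nabla_\theta f=\nabla\ell-\lambda\sum_j\|w_j-a\|^2\,\nabla\FF_j,
\qquad
\nabla_{w_j}f=2\lambda\FF_j\,(a-w_j).
\end{equation}
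Let $\KK$ be the set of $k\times m$ matrices whose columns all have norm at most $R$. As $\|a\|\le R$, every $W^*(\theta)$ lies in $\KK$.

\begin{lemma}\label{lem:avg}
If $2\lambda\eta_w\le1$, then every $W^t$ lies in $\KK$, and the projection never acts.
\end{lemma}

\begin{proof}
We have $W^0=0\in\KK$. Suppose that $W^t\in\KK$. Before projection, the new $j$-th column is the minibatch average of the convex combinations
\[
(1-2\lambda\eta_w\FF_j)\,w_j^t+2\lambda\eta_w\FF_j\,a .
\]
So the new matrix lies in $\KK$. Its norm is at most $\sqrt m\,R\le D$, and $\Pi$ leaves it unchanged.
\end{proof}

\begin{lemma}\label{lem:const}
On $\R^d\times\KK$ we have $\|\nabla_\theta f\|\le\sigma$ and $\|\nabla_Wf\|\le\sqrt{\pmin}\,\sigma$. On the same set, the maps $\nabla_\theta F(\cdot,W)$, $\nabla_\theta F(\theta,\cdot)$ and $\nabla_WF(\cdot,W)$ are $\beta$-Lipschitz.
\end{lemma}

\begin{proof}
On $\KK$ we have $\|w_j-a\|\le2R$. Hence the vector $(\|w_j-a\|^2)_{j\in[m]}$ has entries at most $4R^2$ and is $4R$-Lipschitz in $W$. Also $\|\FF\|\le1$, and the Jacobian of $\FF$ has operator norm at most $L$. By \eqref{eq:grad}, the two norms and the three Lipschitz constants are therefore at most, in order,
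\[
G+4\lambda R^2L\sqrt m,\qquad 4\lambda R,\qquad \beta_\ell+4\lambda R^2mb,\qquad 4\lambda RL,\qquad 4\lambda RL .
\]
Now apply \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precise}]
Lemma~\ref{lem:avg} applies, since $2\lambda\eta_w\le\frac14$. Let $(\theta,W)$ and $(\theta',W')=(\theta+\delta,W+\omega)$ be consecutive iterates. Write $W^*=W^*(\theta)$, $u=\nabla\Phi(\theta)$, $g=\nabla_\theta F(\theta,W)$, $h=\nabla_WF(\theta,W)$ and $V=2\Phi-F$.

\smallskip\noindent\emph{Step 1: two consequences of Proposition~\ref{prop:gap}.}
As all $p_j(\theta)$ are positive, $\Phi$ is differentiable at $\theta$. The nonnegative function $\Phi-F(\cdot,W^*)$ vanishes there, so $u=\nabla_\theta F(\theta,W^*)$. The columns of $h$ are $h_j=2\lambda p_j(\theta)(w_j^*-w_j)$, so $\|h\|\ge\mu\|W-W^*\|$. With Lemma~\ref{lem:const},
\begin{equation}\label{eq:A}
\|g-u\|\le\kappa\|h\| .
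\end{equation}
Next apply the proposition at $(\theta',W^*)$. Using $\nabla_WF(\theta,W^*)=0$ and Lemma~\ref{lem:const},
\begin{equation}\label{eq:B}
\Phi(\theta')-F(\theta',W^*)=\sum_j\frac{\|\nabla_{w_j}F(\theta',W^*)\|^2}{4\lambda p_j(\theta')}\le\frac{\beta^2\|\delta\|^2}{2\mu}=\frac{\kappa\beta}{2}\|\delta\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the remainder.}
Linearize $F(\cdot,W^*)$ at $\theta$ and add \eqref{eq:B}. Since $\kappa\ge1$,
\begin{equation}\label{eq:Phi}
\Phi(\theta')\le\Phi(\theta)+\ip{u}{\delta}+\kappa\beta\|\delta\|^2 .
\end{equation}
Expand the quadratic $F(\theta',\cdot)$ at $W$, and then use Lemma~\ref{lem:const} to pass from $\theta'$ to $\theta$:
\begin{align}
F(\theta',W')&=F(\theta',W)+\ip{\nabla_WF(\theta',W)}{\omega}-\lambda\textstyle\sum_jp_j(\theta')\|\omega_j\|^2\notag\\
&\ge F(\theta,W)+\ip{g}{\delta}+\ip{h}{\omega}-\tfrac\beta2\|\delta\|^2-\beta\|\delta\|\|\omega\|-\lambda\|\omega\|^2\notag\\
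&\ge F(\theta,W)+\ip{g}{\delta}+\ip{h}{\omega}-\kappa\beta\|\delta\|^2-2\lambda\|\omega\|^2 .\label{eq:F}
\end{align}
The last line uses $\beta\|\delta\|\|\omega\|\le\frac{\kappa\beta}{2}\|\delta\|^2+\frac\mu2\|\omega\|^2$ and $\mu\le2\lambda$. Twice \eqref{eq:Phi} minus \eqref{eq:F} is
\begin{equation}\label{eq:V}
V(\theta',W')-V(\theta,W)\le\ip{2u-g}{\delta}-\ip{h}{\omega}+3\kappa\beta\|\delta\|^2+2\lambda\|\omega\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: average and sum.}
Let $\E_t$ be the expectation over the current minibatch, given the past. Since the projection does not act, $\E_t\delta=-\eta_\theta g$ and $\E_t\omega=\eta_wh$. By Lemma~\ref{lem:const} and \eqref{eq:A},
\[
\E_t\|\delta\|^2\le\eta_\theta^2\Big(2\|u\|^2+2\kappa^2\|h\|^2+\frac{\sigma^2}{B}\Big),
\qquad
\E_t\|\omega\|^2\le\eta_w^2\Big(\|h\|^2+\frac{\pmin\sigma^2}{B}\Big).
\]
Apply $\E_t$ to \eqref{eq:V} and divide by $\eta_\theta$. The linear terms are handled by the identity \eqref{eq:key}, the bound \eqref{eq:A} and $\eta_w=3\kappa^2\eta_\theta$. For the quadratic terms, note that $3\kappa\beta\eta_\theta=\beta\eta_w/\kappa\le\frac14$ and $2\lambda\eta_w\le\frac14$. We obtain
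\begin{align*}
\frac{\E_tV(\theta',W')-V(\theta,W)}{\eta_\theta}
&\le-\|u\|^2-2\kappa^2\|h\|^2
+\Big(\tfrac12\|u\|^2+\tfrac12\kappa^2\|h\|^2+\frac{\beta\eta_w\sigma^2}{\kappa B}\Big)\\
&\qquad+\Big(\tfrac34\kappa^2\|h\|^2+\frac{3\kappa^2\mu\eta_w\sigma^2}{B}\Big)\\
&\le-\tfrac12\|u\|^2+\frac{4\kappa\beta\eta_w\sigma^2}{B}.
\end{align*}
By Proposition~\ref{prop:gap}, $V\ge\inf\Phi$ everywhere and $V(\theta^0,0)\le\Phi(\theta^0)+\lambda R^2$. Taking expectations and summing over $t$ gives
\[
\frac12\sum_{t=0}^T\E\|\nabla\Phi(\theta^t)\|^2\le\frac{\Delta+\lambda R^2}{\eta_\theta}+(T+1)\frac{4\kappa\beta\eta_w\sigma^2}{B}.
\]
Drop the term $t=0$, multiply by $2/T$ and use $T+1\le2T$. This is \eqref{eq:rate}.

Finally, $\kappa^2\beta\lambda R^2=\kappa\beta^2R^2/(2\pmin)\le\kappa\beta^2D^2$. So for the stated $\eta_w$ and $T$, each term on the right of \eqref{eq:rate} is at most $\epsilon^2/2$, and $\E\|\nabla\Phi(\theta^{\hat t})\|\le\epsilon$ by Jensen's inequality.
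\end{proof}

\subsection{The Constants of \citet{lowy22}}\label{app:const}

Their $D$ and $\mu$ are the same as ours, and in our notation their other two constants are
\begin{align*}
\sigma_0^2&=16\lambda^2(D^2+1)+4G^2+32\lambda^2D^2L^2(1+mkR^2),\\
\beta_0&=2\big(\beta_\ell+2\lambda Dmb(D+R)+2+8L(D+R)\big).
\end{align*}
The value $\sigma_0$ satisfies \eqref{eq:const}, because $D^2\ge R^2/\pmin\ge R^2$ and $(G+4\lambda R^2L\sqrt m)^2\le2G^2+32\lambda^2R^4L^2m$.

In $\beta_0$, the terms $2+8L(D+R)$ are meant to bound Lipschitz constants of $\nabla_WF$, and they lack a factor $\lambda$. Without that factor, their iteration bound for a constant classifier would tend to $0$ as $\lambda\to\infty$, although $\Phi$ then does not depend on $\lambda$. With the factor restored, $\beta_0$ satisfies \eqref{eq:const} term by term.

Even the uncorrected $\beta_0$ can be used whenever $\beta_0\ge2\lambda$. A nonnegative function with a $b$-Lipschitz gradient obeys $\|\nabla\FF_j\|^2\le2b\FF_j$, as one sees by minimizing its quadratic upper bound. Summing over $j$ shows that we may take $L^2\le2b$ in \eqref{eq:const}. Then $(4\lambda RL)^2\le2\lambda\cdot4\lambda D^2b\le\beta_0^2$, since $D\ge2R$.

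\subsection{Softmax Models}

\begin{proposition}\label{prop:softmax}
Suppose that $\FF_j>0$ and $\|\nabla\FF_j\|\le L\FF_j$ for all $\theta$, $x$ and $j$. Then Theorem~\ref{thm:precise} holds without Assumption~\ref{ass}(iii), with $\pmin$ replaced by $1/m$ in all constants.
\end{proposition}

A softmax whose logits are each $(L/2)$-Lipschitz in $\theta$ satisfies this hypothesis.

\begin{proof}
All $p_j$ are positive. Beyond that, (iii) was used only for $\pmin\le1/m$ and for the bounds \eqref{eq:A} and \eqref{eq:B}, which we now prove directly. We have $\kappa=m\beta/(2\lambda)\ge2mRL$. By \eqref{eq:grad} and $\E_z\|\nabla\FF_j\|\le Lp_j$,
\[
\|g-u\|\le4\lambda RL\sum_jp_j(\theta)\|w_j-w_j^*\|=2RL\sum_j\|h_j\|\le\kappa\|h\| .
\]
The Jacobian of $w_j^*(\cdot)$ is $\E_z[(a-w_j^*)\nabla\FF_j^{\top}]/p_j$, which has norm at most $2RL$. By Proposition~\ref{prop:gap},
\[
\Phi(\theta')-F(\theta',W^*(\theta))\le4\lambda R^2L^2\|\delta\|^2\le\frac{\beta^2}{4\lambda}\|\delta\|^2\le\frac{\kappa\beta}{2}\|\delta\|^2 .\qedhere
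\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}\label{app:pop}

\begin{proof}
The proof of Theorem~\ref{thm:precise} applies unchanged to the ideal run, because bounded gradients justify differentiating under $\E_z$. Fix step sizes and $T=\mathcal{O}(\epsilon^{-4})$ for which its output is $(\epsilon/2)$-stationary.

We first check that $\nabla\Phi$ exists everywhere and is bounded. If $p_j(\theta)=0$, then $\theta$ minimizes $p_j$. The $j$-th term of $D_R$ then satisfies $0\le p_j(\theta')\|w_j^*(\theta')\|^2\le R^2p_j(\theta')=o(\|\theta'-\theta\|)$, so it is differentiable at $\theta$. As in Step~1, it follows that $\nabla\Phi(\theta)=\nabla_\theta F(\theta,W^*(\theta))$ for all $\theta$. Thus $\|\nabla\Phi\|\le\sigma$, and $\nabla\Phi$ is continuous wherever all $p_j$ are positive.

Take the data to be the first $n$ terms of one infinite i.i.d.\ sequence. Let both runs use consecutive blocks of this sequence as minibatches, with the same $D$ and $\hat t$. By exchangeability this does not change the law of the one-pass run. As $n\to\infty$, the empirical frequencies tend to $\pi$ almost surely. For fixed minibatches, each of the finitely many iterates is a continuous function of these frequencies near $\pi$. So the one-pass output tends almost surely to the ideal output, which is a continuity point of $\nabla\Phi$. By bounded convergence, the expected gradient norm at the one-pass output has a limit of at most $\epsilon/2$. It is therefore at most $\epsilon$ for all large $n$.
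\end{proof}

\end{document}
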